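# Sharp Limits of Strong Regularity for Constrained Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Zhang (2021) showed that their Property A implies strong regularity of the Karush–Kuhn–Tucker (KKT) system of a constrained minimax problem. They asked whether its assumptions on the inner problem can be weakened. We study strongly regular KKT points at which the inner problem satisfies linear independence and second-order sufficiency, but not necessarily strict complementarity. Firstly, we prove that at such a local minimax point with $d$ weakly active inner constraints, the reduced Hessian of Property A has at most $\max\{0,d-3\}$ negative eigenvalues. For $d\le3$, its positive definiteness characterizes local minimax points. Secondly, we attain the bound for every $d\ge4$ by quadratic problems. These have exactly one KKT point under every linear perturbation, but no local minimax point unless the perturbation merely translates the outer variable. Finally, for quadratic forms in $n$ free outer variables and arbitrarily many nonnegative inner variables, we prove that recognizing local minimax points among such KKT points is polynomial for $n\le2$, NP-complete for $n=3$, and $\Pi_2^p$-complete for every fixed $n\ge4$.

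**Key words:** constrained minimax optimization, strong regularity, strict complementarity, inertia, polynomial hierarchy.

**AMS subject classification:** 90C31, 90C47, 90C60

## 1 Introduction

Consider the problem
$$\min_{x\in\Phi}\ \max_{y\in Y(x)} f(x,y),\tag{1.1}$$
where
$$\Phi=\{x\in\mathbb R^n:H(x)=0,\ G(x)\le0\},\qquad Y(x)=\{y\in\mathbb R^m:h(x,y)=0,\ g(x,y)\le0\},$$
and all functions are twice continuously differentiable. The following solution concept is due to Jin, Netrapalli and Jordan [8] in the unconstrained case, and to Dai and Zhang [5] in general.

**Definition 1.1.** A feasible pair $(x^*,y^*)$ is a *local minimax point* if there is a function $\eta(\delta)\ge0$, tending to $0$ as $\delta\downarrow0$, such that
$$f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,y'):y'\in Y(x)\cap\mathbf B_{\eta(\delta)}(y^*)\}$$
for all small $\delta>0$, all $x\in\Phi\cap\mathbf B_\delta(x^*)$ and all $y\in Y(x^*)\cap\mathbf B_\delta(y^*)$.

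In nonlinear programming, a strongly regular KKT point is a local minimizer exactly when the strong second-order sufficient condition holds [7, 9, 14]. One eigenvalue test thus settles both optimality and its persistence under perturbation. For (1.1), Dai and Zhang [6] introduced Property A. It consists of linear independence of the active outer constraint gradients, the Jacobian uniqueness conditions for the inner problem, and positive definiteness of a reduced Hessian. They proved that it implies strong regularity. They also asked whether inner Jacobian uniqueness can be relaxed, and what second-order conditions hold without it.

Second-order conditions for calm local minimax points without Jacobian uniqueness have since been given by Ma, Yao, Ye and Zhang [10] and by Ma and Ye [11]. In general these require a suitable inner direction for every outer direction, and are not eigenvalue tests. The algorithm of [4] is analyzed under strict complementarity at both levels. Strong stability of stationary points without the reduction approach was studied in semi-infinite programming by Rückmann [15]. On the complexity side, Bolte et al. [2] proved $\Sigma_2^p$-hardness of global polynomial bilevel optimization.

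This leaves a natural question. If inner strict complementarity is dropped, does the reduced Hessian of [6] still decide which strongly regular KKT points are local minimax points? We show that it does with up to three weakly active inner constraints, and that it can fail with four. We also determine exactly how it can fail, and how hard the decision then becomes. To our knowledge these results are new.

Section 2 reduces (1.1) to a quadratic model. Section 3 bounds the number of negative eigenvalues of the reduced Hessian. Section 4 shows that every case allowed by the bound occurs, at points that almost every linear perturbation destroys. Section 5 gives the complexity classification, and Section 6 concludes.

**Notation.** The closed ball of radius $\delta$ about $x$ is $\mathbf B_\delta(x)$, the Jacobian is $\mathcal J$, and $\mathbf 1$ is the all-ones vector. We identify a symmetric matrix $A$ with the form $A(w)=w^TAw$, and write $\operatorname{ind}A$ for its number of negative eigenvalues. If $Q$ is a nondegenerate form on a space $W$ and $\ell:W\to\mathbb R^d$ is linear, then $\ell Q^{-1}\ell^T$ is computed in any basis of $W$. A *tilt* of (1.1) subtracts a linear function of $(x,y)$ from $f$.

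## 2 Reduced Second-order Conditions

Put $\mathcal L=f+\mu^Th-\lambda^Tg$. Let $z^*=(x^*,u^*,v^*,y^*,\mu^*,\lambda^*)$ solve the KKT system
$$\begin{aligned}&\nabla_x\mathcal L+\mathcal JH^Tu+\mathcal JG^Tv=0,\qquad H=0,\qquad 0\le v\perp G\le0,\\&\nabla_y\mathcal L=0,\qquad h=0,\qquad 0\le\lambda\perp g\le0.\end{aligned}\tag{2.1}$$
The point $z^*$ is *strongly regular* [14] if the linearization of (2.1) at $z^*$ has a locally unique solution under small constant perturbations, and this solution is Lipschitz in the perturbation. Derivatives are taken at $z^*$ unless stated otherwise.

Split the active inner indices as $\alpha=\alpha_+\cup\alpha_0$, according to whether $\lambda_i^*>0$ or $\lambda_i^*=0$. Split the active outer indices as $\beta=\beta_+\cup\beta_0$ in the same way. Define
$$d=|\alpha_0|,\qquad T=\ker\mathcal J_yh\cap\ker\mathcal J_yg_{\alpha_+},\qquad E=\ker\mathcal JH\cap\ker\mathcal JG_{\beta_+}.$$

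**Definition 2.1.** *Property R* holds at the KKT point $z^*$ if

- (R1) the gradients $\nabla_yh_j$ and $\nabla_yg_i$, $i\in\alpha$, are linearly independent;
- (R2) $\nabla^2_{yy}\mathcal L(b)<0$ for all nonzero $b\in T$ with $\mathcal J_yg_{\alpha_0}b\le0$;
- (R3) $z^*$ is strongly regular.

The inner Jacobian uniqueness conditions are (R1), (R2) and $d=0$.

Let $Q$ be the Hessian in $(x,y)$ of
$$\hat{\mathcal L}=\mathcal L(\cdot,\cdot,\mu^*,\lambda^*)+u^{*T}H+v^{*T}G.$$
Under (R1) and (R2), the *reduced Hessian*
$$\Psi(a)=\max_b\{Q(a,b):\ \mathcal Jh\,(a,b)=0,\ \mathcal Jg_\alpha\,(a,b)=0\}\tag{2.2}$$
is a quadratic form, and the maximizer is linear in $a$. Solving for the maximizer gives the Schur complement $\nabla^2_{xx}\hat{\mathcal L}-N_\alpha^TK_\alpha^{-1}N_\alpha$ of [6], where the $g_\alpha$-blocks of $N_\alpha$ and $K_\alpha$ are given the same sign. The second-order condition in Property A says that $\Psi\succ0$ on $E$. We set
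$$k=\operatorname{ind}(\Psi|_E),\qquad \nu=\text{the number of nonnegative eigenvalues of }\nabla^2_{yy}\mathcal L|_T.$$
Thus $\nu=0$ is the strong second-order sufficient condition for the inner problem.

**Lemma 2.1.** *Let $Q$ be a nondegenerate quadratic form on $W$, and let $(\pi,\ell):W\to X\times\mathbb R^d$ be linear and onto, with kernel $W_0$. Suppose that $Q\prec0$ on $W_0$ and $\ell Q^{-1}\ell^T\prec0$. Then*
$$F(a,t):=\max\{Q(w):\pi w=a,\ \ell w=t\}=J(a+Lt)-D(t),$$
*where $L$ is linear, $D\succ0$, and $J$ is nondegenerate with*
$$\operatorname{ind}J=\operatorname{ind}Q-\dim W_0-d.$$
*The forms $F(0,\cdot)$ and $Q|_{\ker\pi}$ have the same number of nonnegative eigenvalues.*

**Proof.** The range $W_2$ of $Q^{-1}\ell^T$ has dimension $d$ and is negative definite. Its $Q$-orthogonal complement is $\ker\ell$. So there is a $Q$-orthogonal decomposition $W=W_0\oplus W_1\oplus W_2$ with $W_0\oplus W_1=\ker\ell$.

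The maps $\pi:W_1\to X$ and $\ell:W_2\to\mathbb R^d$ are bijective. Call their inverses $w_1$ and $w_2$, and put
$$J=Q\circ w_1,\qquad D=-Q\circ w_2,\qquad L=-\pi w_2.$$
The fiber over $(a,t)$ is $W_0+w_1(a+Lt)+w_2(t)$. This gives the formulas for $F$ and $\operatorname{ind}J$. Taking $a=0$ gives the last assertion. □

Let $A_+$ have the rows of $\mathcal JH$, $\mathcal JG_{\beta_+}$, $\mathcal Jh$ and $\mathcal Jg_{\alpha_+}$, all regarded as functionals on $\mathbb R^{n+m}$. Put
$$V=\ker A_+,\qquad Q_V=Q|_V,\qquad\Gamma=\mathcal JG_{\beta_0}|_V,\qquad\ell=-\mathcal Jg_{\alpha_0}|_V.$$

**Lemma 2.2.** *Condition (R3) holds if and only if $A_+$ has full row rank, $Q_V$ is nondegenerate, and*
$$\Gamma Q_V^{-1}\Gamma^T\succ0,\qquad\ell Q_V^{-1}\ell^T\prec0.\tag{2.3}$$
*In that case the active outer constraint gradients are linearly independent.*

**Proof.** We use Robinson's criterion [14, Theorem 3.1 and Section 4]. Delete the inactive constraints and treat those with positive multipliers as equations. Strong regularity then holds exactly when the equation block of the Jacobian is nonsingular and its Schur complement has positive principal minors.

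Up to signs of rows and columns, the equation block is $\begin{bmatrix}Q&A_+^T\\A_+&0\end{bmatrix}$. It is nonsingular exactly when $A_+$ has full row rank and $Q_V$ is nondegenerate. Elimination gives the primal step $w=-Q_V^{-1}(\Gamma^Tv_{\beta_0}+\ell^T\lambda_{\alpha_0})$. The complementary variables are $-\Gamma w$ and $\ell w$, so the Schur complement is
$$\begin{bmatrix}\Gamma Q_V^{-1}\Gamma^T&\Gamma Q_V^{-1}\ell^T\\-\ell Q_V^{-1}\Gamma^T&-\ell Q_V^{-1}\ell^T\end{bmatrix}.$$
Positive principal minors make the symmetric diagonal blocks positive definite. Conversely, (2.3) makes the symmetric part positive definite, so all principal minors are positive. Finally, (2.3) forces $\Gamma$ to be onto, which gives the independence. □

**Definition 2.2.** A *model* is a quadratic form
$$F(a,t)=J(a+Lt)-D(t)\quad\text{on }X\times\mathbb R^d$$
such that $J$ is nondegenerate, $D\succ0$, and $S:=-F(0,\cdot)$ is positive on $\mathbb R^d_+\setminus\{0\}$. Its *value function* is $\varphi(a)=\max_{t\ge0}F(a,t)$. Its *parameters* are $k=\operatorname{ind}J$ and the number $\nu$ of nonpositive eigenvalues of $S$.

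Put $V_0=V\cap\ker\Gamma$ and $E_0=E\cap\ker\mathcal JG_{\beta_0}$.

**Lemma 2.3.** *Under Property R, the form $\Psi|_E$ is nondegenerate, and*
$$F(a,t)=\max_b\{Q(a,b):(a,b)\in V_0,\ \ell(a,b)=t\},\qquad a\in E_0,\tag{2.4}$$
*is a model whose parameters are the numbers $k,\nu$ of $z^*$.*

**Proof.** By (2.3), $V$ is the $Q$-orthogonal sum of $V_0$ and the positive definite range of $Q_V^{-1}\Gamma^T$. Hence $Q_{V_0}$ is nondegenerate and has the same index as $Q_V$. Moreover,
$$\ell Q_{V_0}^{-1}\ell^T=\ell Q_V^{-1}\ell^T-\ell Q_V^{-1}\Gamma^T(\Gamma Q_V^{-1}\Gamma^T)^{-1}\Gamma Q_V^{-1}\ell^T\prec0.$$
Apply Lemma 2.1 with $\pi(a,b)=a$, first to $(W,X)=(V,E)$ and then to $(V_0,E_0)$. Surjectivity follows from (R1). In both cases $\ker\pi=\{0\}\times T$, the space $W_0$ is the same, and $Q\prec0$ on $W_0$ by (R2).

The resulting forms $J$ are $\Psi|_E$ and $\Psi|_{E_0}$. Both are therefore nondegenerate, with index
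$$k=\operatorname{ind}Q_{V_0}-\dim W_0-d.\tag{2.5}$$
Positivity of $S$ on $\mathbb R^d_+\setminus\{0\}$ follows from (R2). The value of $\nu$ follows from the last assertion of Lemma 2.1. □

The next conditions are of the type obtained in [10, 11]. We include short proofs in the present setting.

**Proposition 2.1.** *Suppose that Property R holds.*

(a) *If $k=0$, then $\Psi\succ0$ on $E$ and $(x^*,y^*)$ is a local minimax point.*

(b) *If $(x^*,y^*)$ is a local minimax point, then the model (2.4) satisfies $\varphi\ge0$.*

**Proof.** (a) Lemma 2.3 gives $\Psi\succ0$ on $E$. By (R1) and the implicit function theorem, there is a $C^2$ map $y(x)$ through $(x^*,y^*)$ along which $h=0$ and $g_\alpha=0$, and whose derivative at $x^*$ is the maximizer map in (2.2). The function
$$f(x,y(x))+u^{*T}H(x)+v^{*T}G(x)=\hat{\mathcal L}(x,y(x))$$
has zero gradient and Hessian $\Psi$ at $x^*$. By the classical second-order sufficient condition, $x^*$ locally minimizes $f(x,y(x))$ on $\Phi$. Also $y(x)\in Y(x)$ near $x^*$, and $y^*$ is an inner local maximizer by (R2). So Definition 1.1 holds with $\eta(\delta)=O(\delta)$.

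(b) Let $a\in E_0\setminus\{0\}$. Outer linear independence gives a curve $x_\tau=x^*+\tau a+o(\tau)$ in $\Phi$ with $G_\beta(x_\tau)=0$. Choose $y_\tau\in Y(x_\tau)$ with $y_\tau\to y^*$ and $f(x_\tau,y_\tau)\ge f(x^*,y^*)$. Put $w_\tau=(x_\tau-x^*,y_\tau-y^*)$. Expanding $\hat{\mathcal L}$ gives
$$\tfrac12Q(w_\tau)+o(\|w_\tau\|^2)\ge\sum_{i\in\alpha_+}\lambda_i^*|g_i(x_\tau,y_\tau)|\ge0.$$
In particular, $g_{\alpha_+}(x_\tau,y_\tau)=O(\|w_\tau\|^2)$. A cluster point of $w_\tau/\|w_\tau\|$ as $\tau\downarrow0$ thus has the form $w=(\theta a,b)$, with
$$\theta\ge0,\qquad w\in V_0,\qquad\ell w\ge0,\qquad Q(w)\ge0.$$
Condition (R2) excludes $\theta=0$. Hence $F(a,\ell w/\theta)\ge0$. □

## 3 The Index Bound without Inner Strict Complementarity

We first explain what $k=0$ means in terms of [6].

**Proposition 3.1.** *Under Property R, $k=0$ if and only if $z^*$ is a limit of KKT points that satisfy Property A for tilts tending to zero.*

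**Proof.** Suppose that $k=0$. Keep $(x^*,y^*)$ fixed, raise $\lambda_i$ to $\varepsilon>0$ for $i\in\alpha_0$, and restore (2.1) by a tilt of size $O(\varepsilon)$. Inner strict complementarity now holds. Since $Q$ changes by $O(\varepsilon)$, the conditions $Q\prec0$ on $W_0$ and $\Psi\succ0$ on $E$ persist. So Property A holds.

Conversely, let $z^j\to z^*$ be such points. Along a subsequence, their inner active set is $\alpha_+\cup I$ for a fixed $I\subset\alpha_0$. Let $V^j$ be the common kernel of $\mathcal JH$, $\mathcal JG_\beta$, $\mathcal Jh$ and $\mathcal Jg_{\alpha_+\cup I}$ at $z^j$. By Property A, the Lagrangian Hessian at $z^j$ has exactly $\dim W_0+d-|I|$ negative eigenvalues on $V^j$.

Linear independence gives $V^j\to V_0\cap\ker\ell_I$. By (2.5), $Q$ has at least $k+\dim W_0+d-|I|$ negative eigenvalues on this limit. The index is lower semicontinuous, so $k=0$. □

The main estimate concerns models.

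**Lemma 3.1.** *If a model satisfies $\varphi\ge0$ and $k\ge1$, then*
$$\nu\ge2,\qquad k+\nu\le\min\{\dim X,\ d-1\}.$$

**Proof.** If $d=0$, then $\varphi=J$ and $k=0$. So let $d\ge1$.

*Step 1. The inequality $k+\nu\le\min\{\dim X,d-1\}$ holds whenever $\varphi\ge0$.* Choose a subspace $P\subset\mathbb R^d$ of dimension $\nu$ on which $S\le0$. For $t\in P\setminus\{0\}$ we have
$$J(Lt)=D(t)-S(t)>0.$$
So $LP$ is a $J$-positive subspace of dimension $\nu$. This gives $k+\nu\le\dim X$.

The space $P$ meets $\mathbb R^d_+$ only at $0$. Separating it from the standard simplex gives a vector $p\in P^\perp$ with positive entries. Define
$$X'=\{a\in X:L^TJa\in\mathbb Rp\},\qquad\text{so that}\qquad\dim X'\ge\dim X-d+1.$$
Let $a\in X'$. After replacing $a$ by $-a$ if necessary, $L^TJa\le0$. Then
$$F(a,t)=J(a)+2t^TL^TJa-S(t)\le J(a)\qquad(t\ge0),$$
so $J(a)\ge\varphi(a)\ge0$.

Since $p\in P^\perp$, the spaces $X'$ and $LP$ are $J$-orthogonal. As $LP$ is positive definite, their sum is direct, and $J\ge0$ on it. Therefore $\dim X-k\ge\dim X-d+1+\nu$, as required.

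*Step 2. If $\varphi\ge0$ and $\nu\le1$, then $k=0$.* Replace $D$ by $D-\varepsilon I$ for a small $\varepsilon>0$. This increases $F$ and gives a model with the same parameters. So we may assume that $S$ is nonsingular with $\nu$ negative eigenvalues.

We construct a linear surjection $\sigma:\mathbb R^d\to\mathbb R^{\nu+1}$ such that
$$\sigma(\mathbb R^d_+)\subset\mathbb R_+^{\nu+1},\qquad S(t)>0\ \text{ whenever }t\ne0,\ \sigma t\ge0.\tag{3.1}$$
For $\nu=0$, take $\sigma t=t_1$.

For $\nu=1$, we have $\{S\le0\}=C\cup(-C)$, where $C$ is a closed pointed convex cone. Both cones meet $\mathbb R^d_+$ only at $0$. Separation gives functionals $\sigma_1,\sigma_2$, nonnegative on $\mathbb R^d_+$, with $\sigma_1<0$ on $C\setminus\{0\}$ and $\sigma_2<0$ on $-C\setminus\{0\}$. If they were proportional, the factor would be negative and both would vanish on $\mathbb R_+^d$, which is impossible. Thus $\sigma=(\sigma_1,\sigma_2)$ is onto and satisfies (3.1).

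Apply Lemma 2.1 to the form $F$ on $X\times\mathbb R^d$, with $\pi(a,t)=a$ and $\ell(a,t)=\sigma t$. In the coordinates $(a+Lt,t)$ we have $F=J\oplus(-D)$. Hence
$$\operatorname{ind}F=k+d,\qquad\ell F^{-1}\ell^T=-\sigma D^{-1}\sigma^T\prec0.$$
The kernel of $(\pi,\ell)$ has dimension $d-\nu-1$ and is negative definite by (3.1). The lemma and (3.1) give a model $F'$ on $X\times\mathbb R^{\nu+1}$ with the same parameters $k,\nu$.

Since $F'(a,\sigma t)\ge F(a,t)$, the value function of $F'$ is nonnegative. Step 1 applied to $F'$ gives $k+\nu\le\nu$. □

**Theorem 3.1.** *Suppose that Property R holds at $z^*$. If $(x^*,y^*)$ is a local minimax point, then either $k=0$ or*
$$k\ge1,\qquad\nu\ge2,\qquad k+\nu\le\min\{n,\ d-1\}.\tag{3.2}$$
*In particular, $k\le\max\{0,d-3\}$ at such a point.*

*If $d\le3$, or $n\le2$, or $\nu\le1$, then the following statements are equivalent.*

(a) *$(x^*,y^*)$ is a local minimax point.*

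(b) *$\Psi\succ0$ on $E$.*

(c) *$z^*$ is a limit of KKT points that satisfy Property A for tilts tending to zero.*

**Proof.** The first assertion follows from Lemma 2.3, Proposition 2.1(b) and Lemma 3.1. Each of the three extra hypotheses excludes (3.2), so (a) implies $k=0$. Lemma 2.3 and Propositions 2.1(a) and 3.1 give the remaining implications. □

## 4 Sharpness of the Index Bound

From now on we consider
$$\min_{x\in\mathbb R^n}\ \max_{y\in\mathbb R^d_+}F(x,y),\tag{4.1}$$
where $F$ is a model. The origin is a KKT point with zero multipliers, and $Q=2F$, $\Psi=2J$. Since $\ell Q^{-1}\ell^T=-D^{-1}/2$, Property R holds. Conversely, Lemmas 2.1 and 2.2 show that every quadratic form for which the origin has Property R in (4.1) is a model.

Any $y\ge0$ with $F(x,y)\ge0$ satisfies $\|y\|=O(\|x\|)$. Together with Proposition 2.1(b), this gives
$$\text{the origin is a local minimax point of (4.1)}\iff\varphi\ge0.\tag{4.2}$$

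We begin with an example in the smallest possible dimensions, $n=3$ and $d=4$:
$$F=(x_1+y_1-y_2)^2+(x_2+y_3-y_4)^2-\tfrac12(x_3+y_1+y_2-y_3-y_4)^2-\tfrac12(\mathbf 1^Ty)^2-\tfrac14\|y\|^2.\tag{4.3}$$
Here $S(y)=4y_1y_2+4y_3y_4+\frac14\|y\|^2$ and $\Psi=\operatorname{Diag}(2,2,-1)$. The coefficients of the terms linear in $y$ are $\pm2x_1-x_3$ and $\pm2x_2+x_3$, and one of them is at least $|x_3|$. Maximizing over that coordinate alone gives
$$\varphi(x)\ge x_1^2+x_2^2+\tfrac12x_3^2.$$
So the origin is a local minimax point although $k=1$. The example is suggested by the way a circle can hold a tetrahedron [19]. Here the hyperboloid $\{J=1\}$ plays the role of the circle, and the body is $L\{y\ge0:D(y)\le1\}$.

The general construction uses nonnegative matrices with zero diagonal and few negative eigenvalues. Such matrices were found by Charles, Farber, Johnson and Kennedy-Shaffer [3]. We give an explicit family based on the classical cubic spline kernel.

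**Lemma 4.1.** *For $k\ge1$ and $\nu\ge2$, there is a symmetric integer matrix $M$ of order $k+\nu+1$ with zero diagonal and positive off-diagonal entries that has $k+1$ positive and $\nu$ negative eigenvalues.*

**Proof.** For $\nu=2$, take $M_{ij}=|i-j|^3$. Let $c\ne0$ satisfy $\sum c_i=\sum ic_i=0$, and put
$$p(\tau)=\sum c_i|\tau-i|,\qquad P(\tau)=\sum c_i|\tau-i|^3.$$
Then $p$ is nonzero and compactly supported, $P''=6p$, and $p''$ consists of masses $2c_i$ at the points $i$. Integration by parts gives
$$2M(c)=\int p''P=\int pP''=6\int p^2>0.$$
So $M$ has at least $k+1$ positive eigenvalues. Its leading $3\times3$ block has trace $0$ and determinant $16$, and therefore has two negative eigenvalues. This determines the inertia.

To increase $\nu$ by one, replace $M$ by $\begin{bmatrix}M&M\mathbf 1\\\mathbf 1^TM&0\end{bmatrix}$. The Schur complement of $M$ in this matrix is $-\mathbf 1^TM\mathbf 1<0$. □

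**Theorem 4.1.** *Let the integers $n,d,k,\nu$ satisfy (3.2). There is a rational problem (4.1) with these parameters and the following properties.*

(a) *The origin has Property R and is a local and global minimax point. For some $c>0$,*
$$F(0,y)\le-c\|y\|^2\quad(y\ge0),\qquad\varphi(x)\ge c\|x\|^2\quad(x\in\mathbb R^n).$$

(b) *Every tilt has exactly one KKT point, which is globally Lipschitz in the tilt.*

(c) *The tilts that have any local minimax point lie in a finite union of linear subspaces of codimension at least $k+3$. If $d=k+3$, they are exactly the tilts that translate $x$ and add a constant to the objective.*

**Proof.** (a) Adding a term $x_j^2$ in a new outer variable, or $-y_j^2$ in a new inner variable, preserves (a), $k$ and $\nu$. So we may assume that $n=k+\nu$ and $d=n+1$. Take $M$ from Lemma 4.1 and put
$$D_0=\frac{M\mathbf 1\mathbf 1^TM}{\mathbf 1^TM\mathbf 1},\qquad A=D_0-M.$$
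Then $A\mathbf 1=0$, and $A=-M$ on the $M$-orthogonal complement of $\mathbf 1$. Hence $A$ has $\nu$ positive eigenvalues, $k$ negative eigenvalues, and kernel $\mathbb R\mathbf 1$.

Identify $\mathbb R^n$ with $\{x\in\mathbb R^d:x_d=0\}$, and define
$$F(x,y)=A(x+y)-D_0(y)-\varepsilon\|y\|^2=A(x)+2y^TAx-M(y)-\varepsilon\|y\|^2.$$
This is a model with
$$J=A|_{\mathbb R^n},\qquad Ly=y-y_d\mathbf 1,\qquad D=D_0+\varepsilon I,\qquad S=M+\varepsilon I.$$
For small $\varepsilon>0$ its parameters are $k,\nu$, and $S(y)\ge\varepsilon\|y\|^2$ for $y\ge0$.

For $x\ne0$, the vector $Ax$ is nonzero and its entries sum to zero. By compactness, $\max_i(Ax)_i\ge c_0\|x\|$ for some $c_0>0$. Since $M$ has zero diagonal, maximizing along one coordinate axis gives
$$\varphi(x)\ge A(x)+c_0^2\|x\|^2/\varepsilon\ge\|x\|^2$$
for small $\varepsilon$. We choose $\varepsilon$ rational and such that every principal submatrix of $S$ is nonsingular. The latter excludes only finitely many values and is preserved by the added variables.

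(b) For the objective $F-2\eta_x^Tx-2\eta_y^Ty$, put $s=\eta_y-L^T\eta_x$. The KKT conditions are
$$x=J^{-1}\eta_x-Ly,\qquad 0\le y\perp Dy+s\ge0.\tag{4.4}$$
Since $D\succ0$, they have a unique solution, which is Lipschitz in the tilt.

(c) Let $(\bar x,\bar y)$ be a local minimax point of the tilted objective $\tilde F$. The inner KKT conditions hold because $\bar y$ is a local maximizer. For each direction $a$ there are feasible $y_\tau\to\bar y$ with
$$\tilde F(\bar x+\tau a,y_\tau)\ge\tilde F(\bar x,\bar y)\ge\tilde F(\bar x,y_\tau).$$
Dividing by $\tau\downarrow0$ shows that $\nabla_x\tilde F(\bar x,\bar y)^Ta\ge0$. Hence (4.4) holds. Put
$$I_+=\{i:\bar y_i>0\},\qquad I_0=\{i:\bar y_i=(D\bar y+s)_i=0\},\qquad I=I_+\cup I_0.$$

We check Property R at this point. Condition (R1) is clear. Local maximality gives $S\ge0$ on the critical cone $\mathbb R^{I_+}\times\mathbb R_+^{I_0}$. A nonzero $t$ in this cone with $S(t)=0$ would minimize $S$ there. The principal submatrix of $S$ on the support of $t$ would then be singular. So (R2) holds.

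The form $Q_V$ is congruent to $J\oplus(-D_{II})$, and $\ell Q_V^{-1}\ell^T$ is a principal submatrix of $-D_{II}^{-1}/2$. So (R3) holds. By (2.5), the reduced Hessian has index $(k+|I|)-|I_+|-|I_0|=k$.

Theorem 3.1 now gives $|I_0|\ge k+3$. By (4.4), $s_I=-D_{II_+}\bar y_{I_+}$. This confines $s$, and hence the tilt, to one of finitely many subspaces of codimension at least $k+3$.

If $d=k+3$, it forces $s=0$. For $s=0$ the tilted objective is $F(x-J^{-1}\eta_x,y)$ plus a constant, and it does have a local minimax point. □

The proofs of (b) and (c) also apply to (4.3). For instance, adding $\varepsilon y_1$ to (4.3), for any $\varepsilon\ne0$, leaves one KKT point and no local minimax point.

## 5 Complexity of Recognizing Local Minimax Points

Let $\mathrm{LM}_n$ be the following problem. The input is a rational model on $\mathbb R^n\times\mathbb R^d$, encoded in binary, with $d$ arbitrary. The question is whether the origin is a local minimax point of (4.1).

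Positivity of $S$ on $\mathbb R^d_+\setminus\{0\}$, which is (R2), is a promise. Membership in a complexity class refers to inputs that satisfy the promise, and our reductions produce only such inputs.

We use three published facts.

- (F1) In fixed dimension and degree, a nonempty set defined by strict polynomial inequalities with integer coefficients of bit size $\tau$ contains a rational point of bit size $O(\tau)$, regardless of the number of inequalities. Sentences over the reals with a fixed number of variables and fixed degree are decidable in polynomial time [1].
- (F2) The minimum of a rational quadratic function over a rational polytope is a rational number of polynomial size [18].
- (F3) For an integer matrix $A$, one can compute in polynomial time an integer $\kappa$ such that every $y\ge0$ is within distance $\kappa\|Ay\|$ of $\{y'\ge0:Ay'=0\}$. This is Hoffman's bound; see [16, Chapter 10].

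The next lemma turns a covering problem into $\mathrm{LM}_n$. Its quadratic device for detecting binary points follows Pardalos and Vavasis [13] and Matsui [12]. Rays are closed and start at the origin.

**Lemma 5.1.** *Let $k\in\{1,2\}$. Suppose we are given a 3-CNF formula in $s\in\{0,1\}^N$ and an integer affine map $\omega:\mathbb R^N\to\mathbb R^k$. Let*
$$U=\{\omega(s):s\text{ satisfies the formula}\},$$
*and assume that all points of $U$ have norm at least $4$. One can compute in polynomial time a model with $n=k+2$ and $\nu\le2$ such that:*

(a) *if every ray in $\mathbb R^k$ passes within $1/2$ of a point of $U$, then $\varphi(x)\ge c\|x\|^2$ for some $c>0$;*

(b) *if some ray has distance at least $4$ from every point of $U$, then $\varphi$ takes a negative value.*

**Proof.** *Step 1. A polytope.* We may assume that no clause repeats a variable. Let $Z$ consist of the vectors $z=((s_j)_j,(s_{ij})_{j<i})$ such that
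$$0\le s_j\le1,\qquad\max\{0,s_i+s_j-1\}\le s_{ij}\le\min\{s_i,s_j\},$$
and the literals of each clause sum to at least $1$. Define
$$t=\sum_j9^{-j}s_j,\qquad w=\sum_j81^{-j}s_j+2\sum_{j<i}9^{-i-j}s_{ij},\qquad c=(1-w,\,2t),\qquad r=1+w.$$
Put $e_j=\min\{s_j,1-s_j\}$ and $e(z)=\sum_je_j$.

On $Z$ we have $s_j(1-s_j)\ge e_j/2$ and $s_is_j-s_{ij}\le e_j$. Since $\sum_{i>j}9^{-i}\le9^{-j}/8$, it follows that
$$r^2-\|c\|^2=4(w-t^2)\ge4\sum_j81^{-j}\left(\tfrac12-\tfrac14\right)e_j\ge81^{-N}e(z).\tag{5.1}$$
If $s$ is binary, then $r=\|c\|$. Also $t\ge0$ and $0\le w\le1/64$, so
$$1\le r^2\le\tfrac32,\qquad c(z)^Tc(z')\ge\tfrac12\qquad(z,z'\in Z).\tag{5.2}$$

Add slack variables and a homogenizing variable $\theta$. This gives a cone $\mathcal C=\{y\ge0:Ay=0\}$, with $A$ integer, whose nonzero points are $\theta\cdot(1,z,\text{slacks})$ for $\theta>0$ and $z\in Z$. Every coordinate of such a point is at most $2\theta$. Extend $c,r,\omega$ to linear maps of $y$ by homogenization.

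*Step 2. An auxiliary form.* Take two copies $y=(y^+,y^-)\in\mathbb R^d$ of these variables. Subscripts $\pm$ denote evaluation at $y^\pm$. Choose an integer $\Lambda\ge1$ that bounds both $\|\omega\|$ on $[0,1]^N$ and the Lipschitz constant of $\omega$ with respect to $\|\cdot\|_1$. Put
$$\delta=\frac{9^{-N}}{4\Lambda},\qquad\gamma=\frac{\delta^2}{8\Lambda^2+4d}.$$
For $x=(p,q)\in\mathbb R^2\times\mathbb R^k$, define
$$F_0(x,y)=\|p+c_+-c_-\|^2-\delta^2\|q-\omega_+-\omega_-\|^2-(1-\delta^2)(r_+^2+r_-^2).$$

Call $q$ *free* if $\mathbb R_+q$ has distance at least $4$ from every point of $U$. The vector $q=0$ is free. We claim that
$$F_0((0,q),y)\le-\gamma(\|q\|^2+\|y\|^2)\qquad(q\text{ free},\ y\in\mathcal C\times\mathcal C).\tag{5.3}$$
Put $\xi=q-\omega_+-\omega_-$ and $\theta=\max\{\theta_+,\theta_-\}$. We have $\|y\|^2\le4d\theta^2$ and $\|q\|^2\le2\|\xi\|^2+8\Lambda^2\theta^2$. So it is enough to prove
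$$F_0((0,q),y)\le-\delta^2\left(\theta^2+\tfrac12\|\xi\|^2\right).\tag{5.4}$$
This is clear for $\theta=0$. Otherwise, symmetry and homogeneity allow us to assume $\theta_+=1\ge\theta_-$. By (5.1) and (5.2),
$$F_0((0,q),y)\le-81^{-N}e(z^+)-\theta_-+3\delta^2-\delta^2\|\xi\|^2.$$
If $e(z^+)\ge1/(2\Lambda)$ or $\theta_-\ge1/(2\Lambda)$, the first two terms sum to at most $-4\delta^2$, and (5.4) follows.

Otherwise, round $s^+$ to the nearest binary vector $\bar s$. The literal sum of each clause changes by less than $1$, so $\bar s$ satisfies the formula and $\omega(\bar s)\in U$. Therefore $\|\xi\|\ge4-\frac12-\frac12=3$, and (5.4) follows again.

*Step 3. The model.* Let $\Lambda_1$ be an integer bound on the spectral norm of $F_0$, and take $\kappa\ge1$ from (F3). Define
$$F=F_0-R\left(\|Ay^+\|^2+\|Ay^-\|^2\right)-\tfrac\gamma2\|y\|^2,\qquad R=\kappa^2\left(\frac{2\Lambda_1^2}\gamma+\Lambda_1+1\right).$$
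All coefficients have polynomial size. The form $F$ equals $J(x+Ly)-D(y)$, with $J=\|p\|^2-\delta^2\|q\|^2$ and $D\succ0$. The form $F(0,\cdot)$ is a sum of two squares minus a positive definite form, so $\nu\le2$.

Let $q$ be free and $y\ge0$. Let $\bar y$ be the nearest point of $\mathcal C\times\mathcal C$ to $y$, and put $\rho=\|y-\bar y\|$ and $b=\|(q,\bar y)\|$. By (5.3) and (F3),
$$F((0,q),y)\le-\gamma b^2+2\Lambda_1b\rho+\Lambda_1\rho^2-R\rho^2/\kappa^2\le-\tfrac\gamma2b^2-\rho^2.$$
The right side is negative unless $(q,y)=0$. Taking $q=0$ shows that $F$ is a model. Taking a nonzero free $q$ proves (b).

Now assume the hypothesis of (a). If $q=0$, then $y=0$ gives $\varphi(p,0)\ge\|p\|^2$. If $q\ne0$, there are a satisfying assignment $s$ and $\theta>0$ with $\|q-\theta\omega(s)\|\le\theta/2$.

Set one of $y^\pm$ equal to the point of $\mathcal C$ determined by $\theta$ and $s$, and set the other to zero. Choose the sign so that $p^T(c_+-c_-)\ge0$. Since $r=\|c\|\ge1$ at binary points and $4d\gamma\le\delta^2$,
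$$F(x,y)\ge\|p\|^2+\delta^2\theta^2-\tfrac14\delta^2\theta^2-\tfrac12\delta^2\theta^2=\|p\|^2+\tfrac14\delta^2\theta^2.$$
Finally $\|q\|\le(\Lambda+1)\theta$, which proves (a). □

**Theorem 5.1.** *The promise problem $\mathrm{LM}_n$ is*

(a) *solvable in polynomial time for $n\le2$, and also, for arbitrary $n$, on inputs with $d\le3$ or $\nu\le1$;*

(b) *NP-complete for $n=3$;*

(c) *$\Pi_2^p$-complete for every fixed $n\ge4$.*

*Both hardness results hold for inputs with $\nu\le2$ for which either $\varphi$ takes a negative value or $\varphi(x)\ge c\|x\|^2$ for some $c>0$.*

**Proof.** In case (a), Theorem 3.1 reduces the question to whether $J\succ0$. In the other cases we use (4.2).

*Hardness for $n=3$.* Given a 3-CNF formula, add a fresh variable $s_1$ and put $\omega(s)=8s_1-4$. Then $U=\{-4,4\}$ if the formula is satisfiable, and $U=\emptyset$ otherwise. Apply Lemma 5.1 with $k=1$.

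*Hardness for $n\ge4$.* Deciding a sentence $\forall b\in\{0,1\}^l\ \exists b':\psi(b,b')$, with $\psi$ a Boolean formula, is $\Pi_2^p$-complete [17]. Read $b$ as an integer in $[0,2^l)$, and put $K=24\cdot2^l$.

Start with all integer points on the boundary of $[-K,K]^2$. For every $b$ that has no witness $b'$, delete the points $(K,j)$ with $12b\le j<12(b+1)$. Call the remaining set $U$. Membership in $U$ has polynomially checkable witnesses. The Cook–Levin construction therefore represents $U$ as in Lemma 5.1, with $\omega$ reading the two coordinates from their binary encodings.

If the sentence is true, nothing is deleted, and every ray passes within $1/2$ of a point of $U$.

If some $b$ has no witness, take the ray through $(K,12b+6)$. Its slope lies in $(0,1/2)$. Points of $U$ on the right or top side have vertical distance at least $6$ from its line, and hence distance greater than $4$. Points on the other two sides have distance at least $K$ from the ray.

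Lemma 5.1 with $k=2$ now settles $n=4$. For larger $n$, add squares of new outer variables.

*Membership in $\Pi_2^p$.* Put $B=JL$, so that $F(x,y)=J(x)+2x^TBy-S(y)$. For a given $x$, choose a maximizer $y\ge0$ with minimal support $I$. Then $S_{II}y_I=B_I^Tx$ and $S_{II}\succeq0$. A null vector of $S_{II}$ would allow us to shrink the support without changing the value, so $S_{II}\succ0$. Consequently,
$$\varphi(x)=\max\left\{J(x)+x^TB_IS_{II}^{-1}B_I^Tx:\ S_{II}\succ0,\ S_{II}^{-1}B_I^Tx\ge0\right\},\tag{5.5}$$
where $I=\emptyset$ is allowed.

Suppose that $\varphi(x_0)<0$. For each $I$ with $S_{II}\succ0$, either the displayed value or some coordinate of $S_{II}^{-1}B_I^Tx$ is negative at $x_0$. Select one such strict inequality for each $I$. Together they define a nonempty subset of $\{\varphi<0\}$. Their degrees are at most two and their coefficients have polynomial size. By (F1), $\varphi$ is negative at a rational point of polynomial size.

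Thus $\varphi\ge0$ holds exactly when, for every rational $x$ within this size bound, some admissible $I$ in (5.5) gives a nonnegative value. This is a $\Pi_2^p$ condition. The argument also gives a computable number $\gamma_0=2^{-\mathrm{poly}}$ such that
$$\varphi(x)\ge-\gamma_0\|x\|^2\ \text{ for all }x\quad\Longrightarrow\quad\varphi\ge0.\tag{5.6}$$

*Membership in NP for $n=3$.* Theorem 3.1 and Proposition 2.1 settle the cases $k=0$ and $k\ge2$, so let $k=1$. Then $\{J\le0\}=C\cup(-C)$, where $C$ is a closed pointed convex cone, and $\sqrt{-J}$ is concave on each of $C$ and $-C$.

Let $\Delta$ be the standard simplex in $\mathbb R^d$, and put
$$\Omega=\operatorname{conv}\left(\{0\}\cup\{By/\sqrt{S(y)}:y\in\Delta\}\right)\subset\mathbb R^3.$$
Maximizing along rays gives $\varphi(x)=J(x)+(\max_{w\in\Omega}w^Tx)^2$.

Suppose that $\varphi\ge0$. Apply the convex minimax theorem to $w^Tx-\sqrt{-J(x)}$, with $w\in\Omega$ and $x$ in a compact convex base of $C$. It gives one $w\in\Omega$ with $w^Tx\ge\sqrt{-J(x)}$ on all of $C$. By Carathéodory's theorem, this $w$ is a convex combination of four generators of $\Omega$. The same argument applies to $-C$. Hence there are $y^1,\dots,y^8\in\Delta$ with
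$$J(x)+\max_{j\le8}\frac{\max\{0,x^TBy^j\}^2}{S(y^j)}\ge0\qquad\text{for all }x.\tag{5.7}$$

By (F2), $\min_\Delta S\ge2^{-\mathrm{poly}}$. So the $y^j$ can be rounded to rational points of $\Delta$ of polynomial size for which (5.7) holds with right side $-\gamma_0\|x\|^2$. These eight points are the certificate, and (F1) checks it in polynomial time. The left side of (5.7) never exceeds $\varphi(x)$, so any accepted certificate implies $\varphi\ge0$ by (5.6). □

## 6 Some Concluding Remarks

Under Property R, the eigenvalue test of Dai and Zhang characterizes local minimax points when there are at most three weakly active inner constraints, at most two outer variables, or at most one nonnegative inner eigenvalue. Example (4.3) has four, three and two, respectively, so none of these thresholds can be raised. Beyond them, condition (3.2) describes exactly the possible parameters of a local minimax point that fails the test. Strong regularity of the KKT system then no longer ensures that local minimax points persist, even with quadratic growth at both levels. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test can replace the eigenvalue test once there are three outer variables.

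Some questions remain. Our reductions use exponentially small coefficients, and we do not know whether hardness for fixed $n$ persists when the data are polynomially bounded integers. We have also kept (R1) and (R2) throughout. It would be interesting to find the analogue of (3.2) when the inner problem satisfies only the Mangasarian–Fromovitz constraint qualification.
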